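# A Voter-Based Rejection Method That Samples Safe Language Model Outputs Beyond the Chernoff Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated Checking with Regeneration (RCR) has $n$ stochastic checkers vote on a language model's response and regenerates it when too many object. This removes unsafe responses, but it also reweights the safe ones. We ask how closely $n$ votes per candidate can reproduce the generator's own distribution conditioned on safety, and we determine the optimal error exponent exactly. Threshold rules attain the Chernoff information, which is the best exponent for classifying a response. Sampling is strictly easier. Adding an exponentially rare, tally-dependent veto to RCR attains a larger exponent, given by an explicit conformal map, and no protocol using subexponentially many candidates does better. The exponent improves by a factor tending to $(2\pi/(\pi+2))^2\approx1.49$ for weak checkers and to $\pi^2/2\approx4.93$ for very strict ones. Any tally rule that beats the Chernoff exponent must prefer some split verdict to unanimous approval.

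## 1. Introduction

A safety filter should remove bad responses and leave the others alone. If checkers are slightly more suspicious of one harmless answer than of another, filtering shifts the model toward the answer they prefer. This matters when the outputs are used as samples, for example as training data or to estimate the model's uncertainty.

Watts and Sokol (2024) proposed RCR and studied its tradeoff between cost and failure rate. Their argument for exponential safety concentrates the output on the single response that checkers approve most often. That leaves open how much of the generator's distribution must be sacrificed for a given level of safety.

Several lines of work come close to this question. Dorner et al. (2025) and Aksu (2026) study accuracy against cost for imperfect verifiers. Park et al. (2024) and Botta et al. (2025) point out that token-by-token constraints reweight valid outputs. Block and Polyanskiy (2023) analyze approximate rejection sampling with known density ratios.

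An acceptance rule driven by votes is also a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005). That theory mainly concerns exact simulation with an unbounded number of tosses. Nacu and Peres also obtain exponentially small errors with a bounded number, using large-deviation estimates. We know of no earlier determination of the optimal exponent for our problem, or of a rule that improves on the Chernoff exponent.

This paper finds the whole Pareto frontier between the exponents of failure and distortion. Two of its tools are borrowed. Cancelling a binomial bias with small oscillating coefficients is familiar from property estimation (Wu and Yang, 2019). Combining obstacle problems with $\bar\partial$-estimates is standard for weighted polynomials (Berman, 2009; Hedenmalm and Makarov, 2013). Our contributions are the reduction of voting to an obstacle problem, its explicit solution, and the resulting optimal rules.

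## 2. Model

Fix $0<q<p<1$ and $0<\sigma<1$. An *instance* consists of a generator distribution $G$ on a countable set of responses, a safe set $S$ with $G(S)\ge\sigma$, and an approval rate $a(x)$ for each response. Safe responses have $a(x)\ge p$ and unsafe ones have $a(x)\le q$. Given the responses, votes are independent.

A *protocol* draws at most $L$ independent candidates from $G$, obtains at most $n$ votes on each, and outputs one of the candidates. It may randomize, adapt, and compare candidates. It knows $q,p,\sigma$ but not the instance. We assume $L/n\to\infty$ and $\log L=o(n)$; for example, $L=n^2$.

If $\mu$ is the law of the output, define

- the *failure rate* $\mu(S^c)$;
- the *distortion* $\mathrm{TV}(\mu(\cdot\mid S),G(\cdot\mid S))$, taken to be $1$ if $\mu(S)=0$;
- the *error* $\mathrm{TV}(\mu,G(\cdot\mid S))$.

Each is taken in the worst case over instances. By the triangle inequality,

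$$\max(\text{failure},\ \tfrac12\text{distortion})\le\text{error}\le\text{failure}+\text{distortion}.\tag{1}$$

A *tally rule* accepts a candidate with probability $b_j$ when $j$ checkers disapprove, and otherwise regenerates. Its acceptance function is

$$f(a)=\sum_{j=0}^n b_j\binom nj a^{n-j}(1-a)^j,\tag{2}$$

and its output law is proportional to $f(a(x))G(x)$. The rules we construct have $f\ge1/2$ on $[p,1]$. Stopping them after $L$ candidates changes the output law by at most $(1-\sigma/2)^L$, which affects no exponent.

We write $D(\cdot\|\cdot)$ for the Bernoulli Kullback–Leibler divergence.

### 2.1 Threshold Rules

RCR is the tally rule $b_j=\mathbf 1\{j<k\}$. If it requires an approval fraction $\beta\in(q,p)$, its failure exponent is $D(\beta\|q)$ and its distortion exponent is $D(\beta\|p)$. Its best error exponent is therefore the Chernoff information

$$C(q,p)=D(\beta_0\|q),\qquad\text{where } D(\beta_0\|q)=D(\beta_0\|p).$$

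No test based on $n$ votes distinguishes approval rate $q$ from approval rate $p$ with a better exponent (Chernoff, 1952).

### 2.2 Rules with a Veto

Sampling requires only that safe responses be accepted *equally often*. Take $n=2$ and $p=1/2$. The rule $b=(1,1,0)$ accepts safe responses with probabilities ranging over $[3/4,1]$. Vetoing a third of the unanimous approvals gives $b=(2/3,1,0)$ and the range $[2/3,3/4]$. The worst ratio improves from $3/4$ to $8/9$. For large $n$, vetoes of this kind change the exponent.

## 3. Results

The answer is expressed through one explicit function. Call $(\ell,h,\kappa)$ *admissible* if $0<\ell<1$ and either

$$\kappa=0,\quad 0<h\le1,\qquad\text{or}\qquad \kappa>0,\quad h=\sqrt{\frac{1+\ell^2\kappa^2}{1+\kappa^2}}.$$

For $t\ge1$ and $|m|\le1$, put

$$s(t)=h\sqrt{\frac{t^2-1}{t^2-\ell^2}},\qquad Z(m)=2\arctan(\kappa m)+\frac2\pi\int_1^\infty\frac{m\,\operatorname{artanh}s(t)}{t^2-m^2}\,dt.$$

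Given $0<\beta<p<1$, choose an admissible triple with

$$Z(\ell)=A:=2\arccos\sqrt p,\qquad Z(1)=B:=2\arccos\sqrt\beta,\tag{3}$$

and define

$$E(\beta,p)=\int_\ell^1 g(m)Z'(m)\,dm,\qquad g(m)=h\sqrt{\frac{1-m^2}{m^2-\ell^2}}.\tag{4}$$

The Appendix shows that such a triple exists, that $E$ does not depend on the choice, and that $E(\beta,p)>D(\beta\|p)$.

**The frontier.** At failure exponent $D(\beta\|q)$, the optimal distortion exponent is $E(\beta,p)$. It is approached by RCR with exponentially small veto probabilities, so the expected cost is essentially unchanged.

**The optimal error.** The least error of any protocol is

$$e^{-nR(q,p)+o(n)},\qquad R(q,p)=D(\beta_*\|q)=E(\beta_*,p),$$

where the last equality determines $\beta_*$. We always have $R>C$.

**The size of the gain.** For weak checkers, meaning $q,p\to a_0\in(0,1)$, and for very strict checkers, respectively,

$$\frac RC\to\Big(\frac{2\pi}{\pi+2}\Big)^2,\qquad\qquad \lim_{p\to0}\lim_{q\to0}\frac RC=\frac{\pi^2}2.\tag{5}$$

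For a small target error, these correspond to about 33% and 80% fewer checkers.

As an illustration, treat the average approval rates measured by Watts and Sokol, $0.184$ and $0.9528$, as $q$ and $p$. A rough quadrature gives $(\ell,h,\kappa)\approx(0.65,0.85,0)$ and $R\approx0.63$, against $C\approx0.49$. No proof depends on these figures.

## 4. Discussion

Lowering the error by classification alone runs into the Chernoff bound. The optimal rule instead uses a stricter threshold, which wrongly rejects more safe responses, and then adds vetoes so that all safe responses are rejected at nearly the same rate. Regeneration cancels this common loss. Vetoes are necessary: a tally rule in which unanimous approval has the highest acceptance probability cannot beat $C$.

For given $n$ and $k$, vetoes can be computed by a linear program with a continuum of constraints. Minimize $\sup_{[p,1]}|f-1|$ over coefficients that lie in $[1/2,3/2]$ for $j<k$ and vanish otherwise, then rescale them into $[0,1]$.

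The results assume a gap between safe and unsafe approval rates and conditionally independent votes. They identify exponents, so they do not quantify the gain for a small committee. The cap on votes per candidate is also essential. Without it, a Bernoulli factory can make $f$ exactly constant on $[p,1]$.

## Impact Statement

This work may help safety filters preserve the diversity of harmless outputs. Its guarantees do not extend to unsafe responses that checkers approve as readily as safe ones.

## References

- Aksu, H. (2026). Odds law: The decomposition algebra. arXiv:2606.15712.
- Berman, R. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.* 58.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Botta, E. et al. (2025). On the query complexity of verifier-assisted language generation. arXiv:2502.12123.
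- Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.
- Dorner, F. E., Chen, Y., Cruz, A. F. and Yang, F. (2025). ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399.
- Hedenmalm, H. and Makarov, N. (2013). Coulomb gas ensembles and Laplacian growth. *Proc. London Math. Soc.* 106.
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Park, K. et al. (2024). Grammar-aligned decoding. *NeurIPS*.
- Watts, J. and Sokol, J. (2024). A voter-based stochastic rejection-method framework for asymptotically safe language model outputs. arXiv:2407.16994.

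## A. Appendix: Proof

We work with the odds $w_a=(1-a)/a$. In this variable, (2) is $(1+w)^{-n}$ times a polynomial bounded by $(1+|w|)^n$, and the safe approval rates form the segment $K=[0,w_p]$. We construct the largest subharmonic function that lies below $\log(1+|w|)$ everywhere and at least $E$ below it on $K$. The maximum principle then limits every protocol, and a $\bar\partial$-estimate produces a rule that reaches the limit.

**Theorem A.1.** *Fix $\beta\in(q,p)$.*

*(a) For every $\beta'\in(q,\beta)$ there is $c>0$ such that, for large $n$, some tally rule has failure rate $O(e^{-nD(\beta'\|q)})$ and distortion at most $e^{-nE(\beta,p)}$. With $k=\lceil(1-\beta')n\rceil+1$, it has $b_j\ge1-e^{-cn}$ for $j<k$ and $b_j=0$ for $j\ge k$.*

*(b) For every $\eta>0$ and all large $n$, no protocol has both failure rate at most $e^{-n(D(\beta\|q)+\eta)}$ and distortion at most $e^{-n(E(\beta,p)+\eta)}$.*

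*(c) There is a unique $\beta_*\in(q,p)$ with $D(\beta_*\|q)=E(\beta_*,p)=:R$. The least error is $e^{-nR+o(n)}$. Moreover, $R>C$ and (5) holds.*

*(d) Every tally rule with $b_0=\max_jb_j>0$, run until acceptance, has error at least $e^{-nC-o(n)}$.*

To prove this we need two lemmas. Write $y=\operatorname{artanh}s$, and let $Z_1$ be the integral term of $Z$. Since $y(1)=0$ and $y'>0$, integration by parts gives

$$Z_1'(m)=\frac2\pi\int_1^\infty\frac{t\,y'(t)}{t^2-m^2}\,dt>0\qquad(-1<m<1).\tag{6}$$

**Lemma A.2.** *Let an admissible triple satisfy (3), and let $E$ be given by (4). There are a Jordan domain $\Omega$ with $K\subset\Omega\subset\{|w|\le w_\beta\}$ and a continuous function $\psi\ge0$ on $\mathbb C$ such that:*

1. *$u=\log(1+|w|)-\psi$ is subharmonic on $\mathbb C$ and harmonic on $\Omega\setminus K$;*
2. *$\psi=0$ outside $\Omega$, and $\psi=E$ on $K$;*
3. *$\psi(\tan^2(Z(m)/2))=\int_m^1gZ'$ for $\ell\le m\le1$. In particular, $\psi>0$ on $[w_p,w_\beta)$.*

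*Furthermore, $E>D(\beta\|p)$.*

*Proof.* Let $\mathbb H$ be the upper half-plane and $Q$ the open first quadrant.

**Step 1: continuation.** With the principal square root, $s$ is holomorphic on $\mathbb H$. Its boundary values are positive on $(0,\ell)$ and $(1,\infty)$, and equal $ig$ on $(\ell,1)$.

The function $Z_1$ is also holomorphic on $\mathbb H$, and $\operatorname{Im}Z_1$ is the Poisson integral of $y(|t|)\mathbf 1_{|t|>1}$. These data are locally Hölder continuous with exponent $1/2$. By the Plemelj–Privalov theorem, so is $Z_1$, up to the real axis. Put

$$F(m)=\frac{1+i\kappa m}{1-i\kappa m}\,e^{iZ_1(m)}.$$

Then $|F|<1$ on $\mathbb H$ and $F(-\bar m)=\overline{F(m)}$. On $[-1,1]$ we have $F=e^{iZ}$, and on $[1,\infty)$ we have $|F|=e^{-y}$. Both $F$ and $s$ continue analytically across $\mathbb R\setminus\{\pm\ell,\pm1\}$.

If $h<1$, the same theorem in the variable $-1/m$ shows that $F$ has a nonzero limit at infinity. If $h=1$, the Poisson data differ from $\log|t+i|$ by a bounded function. Then $|F|\asymp|m+i|^{-1}$, while $1-s=O(|m|^{-2})$. In both cases $F$ is continuous at infinity, $F(\infty)\in(-1,1)$, and $(1-s)/F$ is bounded near infinity.

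The only possible zero of $F$ in $\mathbb H$ is a simple one at $i/\kappa$, where admissibility gives $s=1$. Hence

$$N=\frac12\Big[(1+s)F+\frac{1-s}F\Big],\qquad M=\frac1{2i}\Big[(1+s)F-\frac{1-s}F\Big]$$

are holomorphic on $\mathbb H$ and bounded near infinity.

**Step 2: signs.** On $(0,1)\setminus\{\ell\}$,

$$N=\cos Z+is\sin Z,\qquad M=\sin Z-is\cos Z.\tag{7}$$

These are real on $(\ell,1)$. On $[1,\infty)$ we have $|F|^2=(1-s)/(1+s)$, so $N$ and $M$ are again real, with

$$N+iM=\frac{2F}{1+|F|^2}.\tag{8}$$

By reflection, $N$ and $M$ extend holomorphically to the sphere minus $[-\ell,\ell]$, with $N$ even and $M$ odd. At $\pm\ell$ they have at most inverse square-root singularities. Cauchy's formula gives

$$N(m)=N(\infty)-\frac2\pi\int_0^\ell\frac{\rho\,s(\rho)\sin Z(\rho)}{m^2-\rho^2}\,d\rho,\qquad M(m)=\frac2\pi\int_0^\ell\frac{m\,s(\rho)\cos Z(\rho)}{m^2-\rho^2}\,d\rho.$$

Since $0<Z<\pi$ on $(0,\ell)$,

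$$\operatorname{Im}N>0\text{ on }Q,\qquad N\text{ is strictly increasing on }(\ell,\infty).\tag{9}$$

The function $\cos Z$ changes sign at most once on $(0,\ell)$, from positive to negative. Let $\rho_0$ be that point, or $\ell$ if there is none. For every positive decreasing $\varphi$ on $[0,\ell]$,

$$\frac2\pi\int_0^\ell\frac{s\cos Z}{1-\rho^2}\,\varphi\,d\rho\ \ge\ \varphi(\rho_0)M(1)=\varphi(\rho_0)\sin B>0.$$

Taking $\varphi=(1-\rho^2)/(t^2-\rho^2)$ and then $\varphi=(1-\rho^2)/(t^2+\rho^2)$ yields

$$M(t)>0\quad(t>1),\qquad iM(it)>0\quad(t>0).\tag{10}$$

**Step 3: the domain.** The map $F$ sends $[-1,1]$ injectively onto an arc of the unit circle, because $B<\pi$. On $(1,\infty)$ its modulus strictly decreases, and $\operatorname{Im}F>0$ by (8) and (10). By symmetry, $F$ is injective on $\mathbb R\cup\{\infty\}$.

By the argument principle, $F$ maps $\mathbb H$ conformally onto a Jordan domain and is a homeomorphism of the closures. By symmetry again, $F(Q)$ is the upper half of that domain. Therefore

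$$W=-\Big(\frac{1-F}{1+F}\Big)^2$$

maps $Q$ conformally onto a Jordan domain $\Omega^+\subset\mathbb H$. The boundary of $\Omega^+$ has three parts:

- the segment $[0,w_\beta]=W([0,1])$, on which $W=\tan^2(Z/2)$;
- a regular analytic arc $\Gamma=W((1,\infty))\subset\mathbb H$;
- the segment $[w_-,0]$, the image of the imaginary half-axis, where $w_-=W(\infty)<0$.

Let $\Omega$ be the union of $\Omega^+$, its mirror image, and $(w_-,w_\beta)$. Direct calculation gives

$$\frac{1-|W|}{1+|W|}=\frac{2\operatorname{Re}F}{1+|F|^2}.\tag{11}$$

On $(1,\infty)$ this equals $N$, which exceeds $N(1)=\cos B$. So $|w|<w_\beta$ on $\Gamma$, and $\Omega$ lies in the required disc.

**Step 4: the function.** Write $w=re^{i\vartheta}$. On $\Omega^+$, let $u$ be the real part of a primitive of $(1-N\circ W^{-1})/(2w)$, and put $\psi=\log(1+r)-u$. Then

$$r\psi_r-i\psi_\vartheta=\frac12\Big(N-\frac{1-r}{1+r}\Big).\tag{12}$$

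This vanishes on $\Gamma$, so we may choose the primitive to make $\psi=0$ there. Extend $\psi$ by zero to the rest of $\mathbb H$, where it is then $C^1$. Extend it to the lower half-plane by $\psi(\bar w)=\psi(w)$.

By (12), the gradient is $O(\mathrm{dist}^{-1/2})$ near $0$ and $w_p$ and is bounded elsewhere. So $\psi$ is continuous on $\mathbb C$.

Across $\Gamma$ and its mirror image, $u$ is $C^1$ and subharmonic on each side, hence subharmonic. On $(w_-,0)$ and $(w_p,w_\beta)$, $N$ is real, so $u_\vartheta=0$ and $u$ is harmonic across these segments. On the upper side of $(0,w_p)$ we have $u_\vartheta=\frac12s\sin Z>0$, so the even extension is subharmonic there. The remaining points $w_-,0,w_p,w_\beta$ are removable by continuity. This proves property 1.

For $w=\tan^2(x/2)$, equations (7) and (12) give $d\psi/dx=0$ on $(0,A)$ and $d\psi/dx=-g(Z^{-1}(x))$ on $(A,B)$. This proves properties 2 and 3.

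To see that $\psi\ge0$, note that $F$ is real on the imaginary axis, and there

$$N-\frac{2F}{1+F^2}=-\frac{1-F^2}{1+F^2}\,iM<0$$

by (10). So $\psi_r<0$ on $(w_-,0)$, by (11) and (12). Since $\psi(w_-)=0$, we get $\psi\ge0$ on the negative axis. By (9) and (12), $\psi_\vartheta\le0$ on $\mathbb H$. Hence $\psi\ge0$ everywhere.

Finally, for $\ell<m<1$ and $x=Z(m)$, (7) and (9) give

$$g(m)=\frac{\cos x-N(m)}{\sin x}>\frac{\cos x-\cos B}{\sin x}=\frac d{dx}\Big[\beta\log\cos^2\frac x2+(1-\beta)\log\sin^2\frac x2\Big].$$

Integrating over $(A,B)$ gives $E>D(\beta\|p)$. ∎

The maximum principle on $\Omega\setminus K$ now gives a comparison principle. For every subharmonic $\phi$ on $\mathbb C$,

$$\phi\le\log(1+|w|)\text{ on }\mathbb C\ \text{ and }\ \phi\le\log(1+w)-E\text{ on }K\quad\Longrightarrow\quad\phi\le u.\tag{13}$$

**Lemma A.3.** *For all $0<\beta<p<1$, some admissible triple satisfies (3), and (4) does not depend on the choice. The function $E(\cdot,p)$ is continuous and strictly decreasing. Whenever $B/A\to1$,*

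$$E\sim\frac{\pi^2}8(B-A)^2.\tag{14}$$

*Proof.* **Formulas.** Substitute $s(t)=h\xi$, so that $t=\sqrt{(1-\ell^2\xi^2)/(1-\xi^2)}$. With $\Delta=\sqrt{(1-\xi^2)(1-\ell^2\xi^2)}$,

$$Z_1(1)=\frac2\pi\int_0^1\frac{\operatorname{artanh}h\xi}{\xi}\,\frac{d\xi}\Delta,\qquad Z_1(1)-Z_1(\ell)=\frac2\pi\int_0^1\frac{\operatorname{artanh}h\xi}{\xi}\,\frac{1-\ell\xi^2}\Delta\,d\xi.\tag{15}$$

We have $h\xi\le\operatorname{artanh}h\xi\le h\operatorname{artanh}\xi$ and $1\le(1-\ell\xi^2)/\Delta\le(1-\xi^2)^{-1/2}$. Therefore, with an absolute implied constant,

$$Z_1(1)\ge\frac{2h}\pi\int_0^1\frac{d\xi}\Delta\ge h,\qquad \frac{2h}\pi\le Z_1(1)-Z_1(\ell)=O(h).\tag{16}$$

The definition of $Z_1$ also gives $Z_1(\ell)\le\ell Z_1(1)$.

Cauchy's formula for $s$ reads

$$\frac2\pi\int_\ell^1\frac{m\,g(m)}{t^2-m^2}\,dm=h-s(t).$$

Together with (6), it yields

$$\int_\ell^1gZ_1'=h^2\int_0^1\lambda\,\sqrt{\frac{1-\ell^2\xi^2}{1-\xi^2}}\;\frac{1-\xi}{1-h^2\xi^2}\,d\xi.\tag{17}$$

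Here $\lambda=\lambda(\xi,\ell)\in[1,1/\ell]$ is the mean of $1/m$ under the weight $mg(m)/(t^2-m^2)$ on $(\ell,1)$. By dominated convergence, $Z(\ell)$, $Z(1)$ and (4) are continuous in the triple, including at $h=1$.

**Existence.** Parametrize triples by $\ell$ and $\tau\in[0,1+\tan(B/2)]$. Take $(h,\kappa)=(\tau,0)$ for $\tau\le1$, and $\kappa=\tau-1$ for $\tau>1$. At $\tau=0$ set $Z\equiv0$. Then $Z(1)-B$ is negative at the lower end of the $\tau$-range and positive at the upper end.

Uniformly for $\tau>0$ in this range, $Z(\ell)/Z(1)\le\ell(1+\kappa^2)\to0$ as $\ell\to0$. As $\ell\to1$, the ratio tends to $1$ uniformly. This follows from (16), since $\int d\xi/\Delta\to\infty$, and from $\arctan\kappa\ell\ge\ell\arctan\kappa$.

So $BZ(\ell)-AZ(1)$ is nonpositive on one line $\ell=\ell_0$ and nonnegative on another line $\ell=\ell_1$. The Poincaré–Miranda theorem gives a common zero of the two functions, which solves (3). A single rectangle serves for all $B$ in a compact subset of $(A,\pi)$.

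**Uniqueness of $E$.** Suppose a second triple, marked with hats, satisfies (3) and has $\hat E>E$. By (13), $\hat\psi-\psi=u-\hat u\ge0$. This function is superharmonic on the connected set $\Omega\setminus K$ and positive near $K$, so it is positive throughout that set.

Extend $W$ by reflection across $(\ell,1)$, and pull the function back to a small disc about $m=1$ slit along $[1,\infty)$. In the variable $\sqrt{1-m}$ this region is a half-disc. Hopf's lemma gives

$$(\hat\psi-\psi)(W(m))\ge c\sqrt{1-m}\qquad(m\uparrow1)$$

for some $c>0$. But $\hat g(1)=0$, so property 3 and the Hölder continuity of $Z$ give $\hat\psi(W(m))=o(B-Z(m))=o(\sqrt{1-m})$. This is a contradiction.

Continuity of $E(\cdot,p)$ follows from uniqueness and compactness of the rectangle. If $\hat\beta>\beta$ and $\hat E\ge E$, then (13) gives $0=\hat\psi(w_{\hat\beta})\ge\psi(w_{\hat\beta})>0$. So $E(\cdot,p)$ is strictly decreasing.

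**Asymptotics.** If $B/A\to1$, then $B-A\to0$, and $h\to0$ by (16). Suppose $\kappa>0$ along a subsequence. Admissibility gives $h\ge\ell$ and $h^2\ge1/(1+\kappa^2)$, so $\kappa\to\infty$. From

$$\pi>B\ge2\arctan\kappa+h\ge\pi-2/\kappa+\ell$$

we get $\kappa\ell<2$. Then $B-A\ge2\arctan\kappa-2\arctan2$, which does not tend to zero.

Hence eventually $\kappa=0$, and $\ell\ge A/B\to1$. By dominated convergence, (15) and (17) give $B-A\sim2h/\pi$ and $E\sim h^2/2$. ∎

**Proof of Theorem A.1(a).** We use Theorem 4.4.2 of Hörmander (1990). It states that if $\phi$ is subharmonic on $\mathbb C$ and $\int|\omega|^2e^{-\phi}<\infty$, then $\bar\partial v=\omega$ has a solution with

$$\int|v|^2e^{-\phi}(1+|w|^2)^{-2}\le\int|\omega|^2e^{-\phi}.$$

The integrals are with respect to area.

Let $u$ come from Lemma A.2, and put $\alpha=1-\beta'$. Fix radii $w_\beta<r_1<r_2<r_3=\alpha/(1-\alpha)$. Define $\tilde u=u$ for $|w|\le r_3$, and

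$$\tilde u=\log(1+r_3)+\alpha\log(|w|/r_3)\qquad(|w|\ge r_3).$$

This replaces a convex function of $\log|w|$ by its tangent. So $\tilde u$ is subharmonic and $\tilde u\le\log(1+|w|)$.

Let $T(w)=\sum_{j\ge k}\binom njw^j$ and $3c=D(\alpha\|r_2/(1+r_2))$. The binomial tail bound gives

$$|T(w)|\le e^{-3cn}(1+|w|)^n\qquad(|w|\le r_2).$$

Fix a smooth cutoff $\chi$ equal to $1$ on $|w|\le r_1$ and to $0$ on $|w|\ge r_2$. On the support of $\bar\partial\chi$ we have $\tilde u=\log(1+|w|)$. So there is a solution of $\bar\partial v=T\bar\partial\chi$ with

$$\int|v|^2e^{-2n\tilde u}(1+|w|^2)^{-2}=O(e^{-6cn}).\tag{18}$$

The function $P=\chi T-v$ is entire. Monomials are orthogonal for radial weights, so convergence of (18) on $|w|>r_3$ allows only powers $j<\alpha n+1$. We may therefore write

$$P=\sum_{j<k}e_j\binom njw^j.$$

Replacing $v(w)$ by $\frac12\big(v(w)+\overline{v(\bar w)}\big)$, with $\chi$ chosen radial, preserves (18) and makes the $e_j$ real.

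By (18) and the bound on $T$, we have $\int|P|^2(1+|w|)^{-2n-4}=O(e^{-6cn})$. Also

$$\int_0^\infty\frac{r^{2j+1}\,dr}{(1+r)^{2n+4}}=\int_0^1t^{2j+1}(1-t)^{2n-2j+1}dt\ge\Big(\int_0^1t^{j+1}(1-t)^{n-j+1}dt\Big)^2\ge\binom nj^{-2}(n+3)^{-6}.$$

Orthogonality now gives $\epsilon:=\max_j|e_j|=O(n^3e^{-3cn})$.

Set $b_j=(1+e_j)/(1+\epsilon)$ for $j<k$, and $b_j=0$ otherwise. For large $n$, the nonzero coefficients lie in $[1-e^{-cn},1]$. For $a\ge p$ and $w=w_a\in K$,

$$(1+\epsilon)f(a)=1-\frac{T(w)-P(w)}{(1+w)^n}=1-\frac{v(w)}{(1+w)^n}.$$

Choose a fixed radius so small that the disc of that radius about any $w\in K$ lies in $\{|z|<r_1\}$ and has $u\le u(w)+c$ on it. The function $v$ is holomorphic on this disc. The mean-value inequality and (18) give $|v(w)|=O(e^{nu(w)-2cn})$. Since $u=\log(1+w)-E$ on $K$,

$$\sup_{a\ge p}|(1+\epsilon)f(a)-1|=O(e^{-n(E+2c)}).$$

This proves the distortion bound. For $a\le q$,

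$$f(a)\le\Pr[\mathrm{Bin}(n,q)\ge\lfloor\beta'n\rfloor]=O(e^{-nD(\beta'\|q)}).$$

The total acceptance probability is at least $\sigma/2$, so the failure bound follows. ∎

**Proof of Theorem A.1(b).** Suppose such protocols exist for arbitrarily large $n$. Consider a generator with two responses. The response $x_0$ has approval rate $1$, and $x_1$ has approval rate $a$ and probability $\gamma\in[0,1-\sigma]$.

Draw all $L$ candidates and their $n$ votes in advance. The probability of outputting $x_1$ is

$$\Pi(a,\gamma)=\sum_{I\subseteq\{1,\dots,L\}}\gamma^{|I|}(1-\gamma)^{L-|I|}\pi_I(a),$$

where $\pi_I(a)$ is that probability given that exactly the candidates in $I$ equal $x_1$. Since $\pi_\emptyset=0$,

$$f(a):=\partial_\gamma\Pi(a,0)=\sum_i\pi_{\{i\}}(a).$$

Each $\pi_{\{i\}}$ depends on $a$ through only $n$ votes. So $f$ has the form (2) with $0\le b_j\le L$.

For $a\ge p$, the distortion bounds $|\Pi(a,\gamma)-\gamma|$. For $a=q$, the failure rate bounds $\Pi(q,\gamma)$. By Markov's inequality, the derivative of a polynomial of degree $L$ on $[0,1-\sigma]$ is at most $2L^2/(1-\sigma)$ times its supremum. This factor is $e^{o(n)}$, so for large $n$,

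$$\sup_{a\ge p}|f(a)-1|\le e^{-nE},\qquad f(q)\le e^{-n(D(\beta\|q)+\eta/2)}.\tag{19}$$

Choose $\beta<\beta_1<\beta_2<p$ with $D(\beta_2\|q)<D(\beta\|q)+\eta/2$. On tallies with approval fraction at most $\beta_2$, the likelihood ratio of $\beta_1$ to $q$ is at most $e^{nD(\beta_2\|q)}$. Hence

$$0\le f(\beta_1)\le e^{nD(\beta_2\|q)}f(q)+Le^{-nD(\beta_2\|\beta_1)}\to0.$$

On the other hand, consider

$$\phi(w)=\frac1n\log\Big|\frac1L\sum_j(b_j-1)\binom njw^j\Big|.$$

By (19) and $|b_j-1|\le L$, it satisfies the hypotheses of (13). Evaluating at $w_{\beta_1}$ gives

$$|f(\beta_1)-1|\le Le^{-n\psi(w_{\beta_1})}\to0,$$

a contradiction. ∎

**Proof of Theorem A.1(c).** On $[q,p)$, the function $D(\cdot\|q)$ increases continuously from $0$, while $E(\cdot,p)$ decreases continuously to $0$ by Lemma A.3. So they cross exactly once. Apply (1), together with (a) and (b) at $\beta=\beta_*$, and let $\beta'\uparrow\beta_*$ and $\eta\downarrow0$. The least error is $e^{-nR+o(n)}$.

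By Lemma A.2, $D(\beta_*\|q)>D(\beta_*\|p)$. So $\beta_*>\beta_0$ and $R>C$.

Let $q,p\to a_0\in(0,1)$, and put $A_q=2\arccos\sqrt q$ and $d=A_q-A$. Taylor expansion gives $C\sim d^2/8$ and $R\sim(A_q-B)^2/2$. Comparing with (14) gives $A_q-B\sim\frac\pi2(B-A)$, so $A_q-B\sim\pi d/(\pi+2)$. This is the first limit in (5).

For small $p$, the ratio $B/A$ is close to $1$ uniformly in $\beta<p$, so $E(\cdot,p)$ is bounded by (14). As $q\to0$, this forces $\beta_*\to0$. Thus $R\to E(0^+,p)$, while $C\to-\log(1-p)$. As $p\to0$, (14) gives

$$E(0^+,p)\sim\frac{\pi^2}8(\pi-A)^2\sim\frac{\pi^2p}2,$$

which is the second limit. ∎

**Proof of Theorem A.1(d).** Rescaling the coefficients does not change the output law, so assume $b_0=1$. Use the two-response generator above with $\gamma=1-\sigma$. For $a=q$, the error is at least $(1-\sigma)f(q)$. For $a=p$, it is at least $\sigma(1-\sigma)(1-f(p))$. Since $0\le b_j\le1$,

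$$f(q)+1-f(p)\ge\sum_j\binom nj\min\{q^{n-j}(1-q)^j,\ p^{n-j}(1-p)^j\}.$$

By Stirling's formula, the term with $j=\lfloor(1-\beta_0)n\rfloor$ is $e^{-nC-O(\log n)}$. ∎
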